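\documentclass[12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{;}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\hypersetup{allcolors=blue}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A Short Proof of Consistency for a Partially Linear Regression Model using Network Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
I give a short proof of the main theorem of \cite{auerbach2022}, that matching agents on the columns of the squared adjacency matrix consistently estimates both the slope and every agent's unobserved social influence in a partially linear regression. Instead of approximating the estimators by infeasible ones, I condition on the network and the latent characteristics, which turns the estimated matching weights into constants. Consistency then follows from two facts: matched agents have similar social influence, and every agent has many matches. One moment bound, proved by counting, controls all of the sampling error. The proof uses no U-statistic theory and no exponential inequality, and it needs four moments where the original assumes eight.
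\end{abstract}

\section{Introduction}
The traits that lead people to form relationships often affect their other outcomes as well. An ambitious worker, for example, may be more likely to enroll in a training program, to earn a high wage with or without it, and to know other ambitious workers. A researcher who does not observe ambition may then hope to learn the effect of the program by comparing workers who occupy similar positions in a network.

\cite{auerbach2022} shows that such a comparison works without a parametric model of link formation. His estimators give a large weight to a pair of agents when their columns of the squared adjacency matrix are close. His main theorem, Proposition 2, is that the resulting estimator of the slope is consistent and that the estimator of the unobserved term is consistent uniformly over the sample. Inference is developed by \cite{auerbach2021}, and related matching methods for logit and dyadic models by \cite{gueyap2023,gueyap2026} and \cite{zeleneev2026}. I am not aware of a later simplification of the proof.

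That proof treats the estimated weights as a perturbation of infeasible weights based on population distances. It bounds the error in the distances in two stages using Bernstein's inequality. It then substitutes the infeasible weights in each of the five sums that make up the estimators, replaces the new sums by population moments using a U-statistic lemma of \cite{ahn1993} and Hoeffding's inequality, and analyzes those moments.

This paper gives a direct proof under the same assumptions. The weights are functions of the network, and the network is independent of the covariates and errors given the latent characteristics. The estimators can therefore be analyzed with the weights they actually use, and no sum involving a covariate or an outcome has to be compared with an infeasible counterpart. The sampling errors that remain, including the error in the distances, are all covered by one elementary moment bound. No outside result is needed beyond the inequalities of H\"older and Markov.

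The ingredients have precedents. Deducing consistency from conditions on weights that depend only on the design is the approach of \cite{stone1977}. Conditioning on the design is also familiar from differencing and matching estimators \citep{yatchew1997,abadie2006}, and \cite{gjorgjevski2024} separate distance estimation from local averaging in latent position graphs. The moment bound is the classical even-moment calculation, versions of which are known for U-statistics and subgraph densities \citep[see][]{serfling1980,lovasz2006}. Lemma 1 below condenses an argument of \cite{auerbach2022}. The contribution is to show that these few pieces prove the whole theorem. Like the original, the proof concerns a fixed link function and so a dense network.

\section{Framework}
Assumptions 1-4 and Propositions 1-2 are those of \cite{auerbach2022} and carry the same numbers.\footnote{I follow the version of that paper in which the rank and continuity conditions hold uniformly over $[0,1]$. An earlier draft states them pointwise.} All proofs are in the Appendix. I write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2([0,1])$.

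\subsection{Model}
Agent $i\in\{1,\dots,n\}$ has a scalar outcome $y_i$, a row vector of covariates $x_i\in\mathbb{R}^k$, and a latent characteristic $w_i\in[0,1]$. The data are $\{y_i,x_i\}_{i=1}^n$ and an adjacency matrix $D$, generated by
\begin{align}
y_i &= x_i\beta+\lambda(w_i)+\varepsilon_i, \label{outcome}\\
D_{ij} &= \ind\{\eta_{ij}\le f(w_i,w_j)\}\ind\{i\ne j\}. \label{links}
\end{align}
The functions $\lambda$ and $f$ are unknown and measurable, $f$ is symmetric, and $\eta_{ij}=\eta_{ji}$. The objects to be estimated are $\beta$ and the social influences $\lambda_i:=\lambda(w_i)$.

\begin{flushleft}
\textbf{Assumption 1}: Equations (\ref{outcome}) and (\ref{links}) hold. The collections $\{x_i,w_i,\varepsilon_i\}_{i=1}^n$ and $\{\eta_{ij}\}_{i<j}$ are each i.i.d.\ and are independent of one another. Both $w_i$ and $\eta_{ij}$ are uniform on $[0,1]$. The eighth moments of $x_i$ and $\varepsilon_i$ are finite, $E[\varepsilon_i|x_i,w_i]=0$, $\lambda$ is bounded, and $M:=\sup_u|E[x_i|w_i=u]|<\infty$. The function $f$ takes values in $[0,1]$, and for every $\epsilon>0$
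\[
\inf_{u\in[0,1]}P\Big(\sup_{\tau\in[0,1]}|f(u,\tau)-f(w_i,\tau)|<\epsilon\Big)>0.
\]
\end{flushleft}

\subsection{Identification}
\subsubsection{Network distance}
The link function of an agent with characteristic $u$ is $f_u:=f(u,\cdot)$, and the network distance between $u$ and $v$ is $d(u,v):=\|f_u-f_v\|_2$. The last condition of Assumption 1 is used only through its implication that the nondecreasing function
\[
\omega(\epsilon):=\inf_{u\in[0,1]}P\left(d(u,w_i)\le\epsilon\right)
\]
is positive for $\epsilon>0$.

\subsubsection{Identification of the regression model}
The next two assumptions ask that the covariates vary given the latent characteristic and that social influence be uniformly continuous in network distance. Let $\mu_i:=E[x_i|w_i]$, let $\Xi(u)$ be the covariance matrix of $x_i$ given $w_i=u$, and let $\succeq$ be the positive semidefinite order.

\begin{flushleft}
\textbf{Assumption 2}: For some $\sigma>0$, $\Xi(u)\succeq\sigma I$ for all $u\in[0,1]$.
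\end{flushleft}

\begin{flushleft}
\textbf{Assumption 3}: $\kappa(\epsilon):=\sup\{|\lambda(u)-\lambda(v)|:d(u,v)\le\epsilon\}\to0$ as $\epsilon\to0$.
\end{flushleft}

One calculation about a pair of agents underlies both identification and consistency. For $i\ne j$ let
\[
A_{ij}:=(x_i-x_j)'(x_i-x_j),\qquad B_{ij}:=(x_i-x_j)'(\lambda_i-\lambda_j+\varepsilon_i-\varepsilon_j),
\]
and let $\bar A_{ij}$ and $\bar B_{ij}$ be their expectations given $(w_i,w_j)$. The two agents are independent and $E[\varepsilon_i|x_i,w_i]=0$, so
\begin{equation}\label{pair}
\begin{aligned}
\bar A_{ij}&=\Xi(w_i)+\Xi(w_j)+(\mu_i-\mu_j)'(\mu_i-\mu_j)\succeq2\sigma I,\\
|\bar B_{ij}|&=|(\mu_i-\mu_j)'(\lambda_i-\lambda_j)|\le2M|\lambda_i-\lambda_j|.
\end{aligned}
\end{equation}
These bounds hold for every pair, and so they survive any weighted averaging over pairs. Averaging in the population gives Proposition 1. Averaging in the sample will give the first half of Proposition 2.

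\begin{flushleft}
\textbf{Proposition 1}: If Assumptions 1-3 hold, then
\begin{itemize}
\item[(i)] $\beta$ is the unique minimizer of $Q(b):=E[(y_i-y_j-(x_i-x_j)b)^2\,|\,d(w_i,w_j)=0]$, and
\item[(ii)] $\lambda_i=E[y_i-x_i\beta\,|\,f_{w_i}]$.
\end{itemize}
\end{flushleft}

Following \cite{auerbach2022}, the expectation in (i) is the limit as $h\to0$ of the expectation given $d(w_i,w_j)\le h$, and this limit is assumed to exist in $\mathbb{R}$. The expectation in (ii) is the limit of $E[y_j-x_j\beta\,|\,d(w_i,w_j)\le h,w_i]$ for $j\ne i$. The proof of consistency uses neither limit.

\subsection{Estimation}
\subsubsection{Codegree distance}
The codegree function of $u$ is $p_u(\tau):=\int f_u(s)f_\tau(s)ds$, and the codegree distance between $u$ and $v$ is $\delta(u,v):=\|p_u-p_v\|_2$. The sample analogue of $\delta_{ij}:=\delta(w_i,w_j)$ is defined by
\begin{equation}\label{dhat}
\hat\delta_{ij}^2:=\frac1n\sum_{t=1}^n\Big(\frac1n\sum_{s=1}^nD_{ts}(D_{is}-D_{js})\Big)^2.
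\end{equation}
Lemma 1 says that codegree distance can be small only when network distance is.

\begin{flushleft}
\textbf{Lemma 1}: Suppose Assumption 1. If $u,v\in[0,1]$ and $d(u,v)\ge\epsilon>0$, then
\[
\delta(u,v)\ge\frac{\epsilon^2}{4}\sqrt{\omega(\epsilon/4)}>0.
\]
\end{flushleft}

\subsubsection{Estimators}
For a kernel $K$ and bandwidth $h_n$, the pair $ij$ receives the weight $K_{ij}:=K(\hat\delta_{ij}^2/h_n)$. I call the pair matched if $K_{ij}>0$. The estimators of \cite{auerbach2022} are
\begin{align*}
\hat\beta&:=\Big(\sum_{i<j}K_{ij}(x_i-x_j)'(x_i-x_j)\Big)^{-1}\sum_{i<j}K_{ij}(x_i-x_j)'(y_i-y_j),\\
\hat\lambda_i&:=\Big(\sum_{t=1}^nK_{it}\Big)^{-1}\sum_{t=1}^nK_{it}(y_t-x_t\hat\beta).
\end{align*}
The proof shows that all of the inverses exist with probability approaching one.

\subsubsection{Discussion of Lemma 1}
The idea behind Lemma 1 is that the function $p_u-p_v$ changes by exactly $d(u,v)^2$ between the points $u$ and $v$, so it is far from zero on a ball around one of them. This is the idea of Lemma 1 of \cite{auerbach2022}, who builds on Theorem 13.27 of \cite{lovasz2012}. Qualitative comparisons of the two distances appear earlier in \cite{lovasz2010} and \cite{janson2013}. My only change is to choose the ball using the Cauchy-Schwarz inequality.

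The change sharpens the bound. Under the H\"older condition in Lemma A1 of \cite{auerbach2022}, $\omega(\epsilon)\ge(\epsilon/C)^{1/\alpha}$ for $\epsilon\le 1$. Taking $\epsilon=d(u,v)$ in Lemma 1 then gives
\[
d(u,v)\le(4C)^{\frac{1}{1+4\alpha}}\left(4\delta(u,v)\right)^{\frac{2\alpha}{1+4\alpha}},
\]
whereas the exponent of $\delta(u,v)$ in that lemma is $\alpha/(1+2\alpha)$. This refinement is not needed for consistency.

\subsubsection{Consistency}
Let $r_n(u):=\int K(\delta(u,v)^2/h_n)dv$.

\begin{flushleft}
\textbf{Assumption 4}: The kernel $K:[0,\infty)\to[0,\infty)$ has two continuous derivatives and support $[0,1)$. For some $\gamma>0$, the bandwidth satisfies $h_n\to0$, $n^{1-\gamma}h_n^2\to\infty$, and $n^{\gamma/4}\inf_{u\in[0,1]}r_n(u)\to\infty$.
\end{flushleft}

In particular $K$ is bounded and Lipschitz, and $\gamma<1$. The main theorem is the following.

\begin{flushleft}
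\textbf{Proposition 2}: If Assumptions 1-4 hold, then $\hat\beta\to_p\beta$ and $\max_{i\le n}|\hat\lambda_i-\lambda_i|\to_p0$ as $n\to\infty$.
\end{flushleft}

The proof summarizes the matching by two numbers, the largest difference in social influence within a matched pair and the smallest average weight of an agent:
\[
\Delta_n:=\max_{i,j}|\lambda_i-\lambda_j|\ind\{K_{ij}>0\},\qquad
\rho_n:=\min_i\frac1n\sum_{j\ne i}K_{ij}.
\]

\begin{flushleft}
\textbf{Lemma 2}: If Assumptions 1, 3, and 4 hold, then $\Delta_n\to_p0$ and $n^{1/4}\rho_n\to_p\infty$.
\end{flushleft}

Intuitively, once the network and the latent characteristics are held fixed, the estimators are built from averages with nonrandom weights. By (\ref{pair}), the matching error is of order $\Delta_n$. The noise is of order at most $n^{-1/2}/\rho_n$ in an average over pairs, and at most $n^{-1/4}/\rho_n$ in the worst of the $n$ averages around a single agent. Lemma 2 sends all three to zero.

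\section{Conclusion}
This paper derives the consistency of codegree matching from two properties of the realized weights. The argument uses only the fourth moments of $x_i$ and $\varepsilon_i$, and only that $K$ is nonnegative, Lipschitz, and zero on $[1,\infty)$.

The step from Lemma 2 to Proposition 2 makes no reference to codegrees or kernels. It applies to any symmetric, nonnegative, and uniformly bounded weights computed from $D$. To show that another rule of this kind is consistent, it is enough to check the two conclusions of Lemma 2.

\appendix
\section{Appendix}

\subsection{Lemma 1}
\noindent\textbf{Proof of Lemma 1}: Write $d:=d(u,v)$ and $g(\tau):=p_u(\tau)-p_v(\tau)=\int(f_u-f_v)f_\tau$. Then $g(u)-g(v)=d^2$, so $|g(z)|\ge d^2/2$ for some $z\in\{u,v\}$. By Cauchy-Schwarz, $|g(\tau)-g(z)|\le d\cdot d(z,\tau)$. Hence $|g|\ge d^2/4$ on the set $\{\tau:d(z,\tau)\le d/4\}$, whose measure is at least $\omega(d/4)$. It follows that $\delta(u,v)=\|g\|_2\ge(d^2/4)\sqrt{\omega(d/4)}$, and this bound is nondecreasing in $d$. $\square$

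\subsection{Proof of Proposition 1}
\noindent\textbf{Proof of Proposition 1}: Define $Q_h$ like $Q$ but conditional on $d(w_i,w_j)\le h$, an event of probability at least $\omega(h)>0$. For $c:=b-\beta$, the bounds (\ref{pair}) give
\[
Q_h(b)-Q_h(\beta)=E\left[c'\bar A_{ij}c-2c'\bar B_{ij}\,\middle|\,d(w_i,w_j)\le h\right]\ge2\sigma|c|^2-4M\kappa(h)|c|.
\]
Letting $h\to0$ yields $Q(b)\ge Q(\beta)+2\sigma|c|^2$, which proves (i). For (ii), $E[y_j-x_j\beta|w_i,w_j]=\lambda_j$, and $|\lambda_j-\lambda_i|\le\kappa(h)$ when $d(w_i,w_j)\le h$. $\square$

\subsection{Proof of Proposition 2}
Every sampling error below is controlled by Lemma 3. Call a family of random variables $\{Z_a\}$, indexed by a set of tuples $a\in\{1,\dots,n\}^m$, \emph{centered} if each $Z_a$ has mean zero given all of the $Z_b$ for which $b$ and $a$ have no entry in common.

\begin{flushleft}
\textbf{Lemma 3}: Fix $m\ge1$, an even $q\ge2$, $\ell\ge0$, and $c<\infty$. Consider at most $n^\ell$ sums of the form $T=n^{-m}\sum_aZ_a$, each over a centered family with $E[Z_a^q]\le c$. Then the largest $|T|$ is $O_p(n^{\ell/q-1/2})$.
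\end{flushleft}

\noindent\textbf{Proof of Lemma 3}: Expand $E[T^q]=n^{-mq}\sum E[Z_{a_1}\cdots Z_{a_q}]$. Each term is at most $c$ by H\"older's inequality, and it is zero unless each of the $q$ tuples shares an entry with another. In that case at least $q$ of the $mq$ positions in the list $(a_1,\dots,a_q)$ hold a repeated value, so the list contains at most $mq-q/2$ distinct values. There are at most $(mq)^{mq}n^{mq-q/2}$ such lists. Thus $E[\max T^q]\le n^\ell\cdot c(mq)^{mq}n^{-q/2}$, and Markov's inequality finishes the proof. $\square$

\bigskip
\noindent\textbf{Proof of Lemma 2}: Fix $i\ne j$ and multiply out the square in (\ref{dhat}), as in \cite{auerbach2021}:
\[
\hat\delta_{ij}^2=n^{-3}\sum_{t,s,s'}F_{tss'},\qquad F_{tss'}:=D_{ts}(D_{is}-D_{js})D_{ts'}(D_{is'}-D_{js'})\in[-1,1].
\]
Keep only the triples for which $i,j,t,s,s'$ are distinct. This changes $n^{-3}\sum(F_{tss'}-\delta_{ij}^2)$ by $O(1/n)$, uniformly in $i$ and $j$. A retained term involves six different links, which are independent given the $w$'s, so
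\[
E[F_{tss'}|w_i,w_j]=\int\Big(\int f(\tau,z)\left(f(w_i,z)-f(w_j,z)\right)dz\Big)^2d\tau=\delta_{ij}^2.
\]
Apart from $(w_i,w_j)$, the term depends only on $w$'s and $\eta$'s with a subscript in $\{t,s,s'\}$, and none of these enters a retained term with a disjoint triple. The family $\{F_{tss'}-\delta_{ij}^2\}$ is therefore centered. Lemma 3 with $m=3$, $\ell=2$, and an even $q\ge8/\gamma$ gives
\begin{equation}\label{error}
\max_{i\ne j}|\hat\delta_{ij}^2-\delta_{ij}^2|=O_p(n^{\gamma/4-1/2})=o_p(n^{-\gamma/4}h_n),
\end{equation}
where the second equality uses $n^{1-\gamma}h_n^2\to\infty$. This recovers Lemma B1 of \cite{auerbach2022}.

A matched pair has $\hat\delta_{ij}^2<h_n$, so by (\ref{error}) the largest $\delta_{ij}$ among matched pairs is $o_p(1)$. For any $\epsilon>0$, Lemma 1 then shows that with probability approaching one all matched pairs have $d(w_i,w_j)<\epsilon$, in which case $\Delta_n\le\kappa(\epsilon)$. By Assumption 3, $\Delta_n\to_p0$.

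Given $w_i$, the bounded variables $K(\delta_{ij}^2/h_n)$, $j\ne i$, are independent with mean $r_n(w_i)$. Using first (\ref{error}) and the Lipschitz property of $K$, and then Lemma 3 with $(m,q,\ell)=(1,4,1)$,
\begin{align*}
\rho_n&=\min_i\frac1n\sum_{j\ne i}K(\delta_{ij}^2/h_n)+o_p(n^{-\gamma/4})\\
&=\frac{n-1}{n}\min_ir_n(w_i)+O_p(n^{-1/4})+o_p(n^{-\gamma/4}).
\end{align*}
Since $\gamma<1$ and $n^{\gamma/4}\inf_ur_n(u)\to\infty$, it follows that $n^{1/4}\rho_n\ge n^{\gamma/4}\rho_n\to_p\infty$. $\square$

\bigskip
\noindent\textbf{Proof of Proposition 2}: Given all of the $w$'s and $\eta$'s, the weights $K_{ij}$ are constants and the pairs $(x_t,\varepsilon_t)$ are independent across $t$, each with its conditional distribution given $w_t$. By iterated expectations, every coordinate of
\[
\{K_{ij}(A_{ij}-\bar A_{ij})\}_{i\ne j},\qquad\{K_{ij}(B_{ij}-\bar B_{ij})\}_{i\ne j}
\]
is therefore a centered family, and so, for each fixed $i$, is every coordinate of
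\[
\{K_{it}\varepsilon_t\}_{t},\qquad\{K_{it}(x_t-\mu_t)\}_{t}.
\]
The first two have bounded second moments and the last two have bounded fourth moments, because $K$ and $\lambda$ are bounded and $x_t$ and $\varepsilon_t$ have finite fourth moments.

I begin with $\hat\beta$. Write $\avg{G}:=\sum_{i\ne j}K_{ij}G_{ij}/\sum_{i\ne j}K_{ij}$ for the weighted average of an array $G$. Its denominator is at least $n^2\rho_n$. Lemma 3 with $(m,q,\ell)=(2,2,0)$ shows that $\avg{A-\bar A}$ and $\avg{B-\bar B}$ are $O_p(n^{-1/2})/\rho_n$, which is $o_p(1)$ by Lemma 2. Averaging (\ref{pair}) gives $\avg{\bar A}\succeq2\sigma I$ and $|\avg{\bar B}|\le2M\Delta_n=o_p(1)$. Hence $\avg{A}\succeq\sigma I$ with probability approaching one, $\avg{B}=o_p(1)$, and
\[
\hat\beta-\beta=\avg{A}^{-1}\avg{B}\to_p0.
\]

I now turn to $\hat\lambda_i$. Write $\avg{z}_i:=\sum_tK_{it}z_t/\sum_tK_{it}$ for the weighted average around agent $i$. Its denominator is at least $n\rho_n$. Lemma 3 with $(m,q,\ell)=(1,4,1)$ shows that $\max_i|\avg{\varepsilon}_i|$ and $\max_i|\avg{x-\mu}_i|$ are $O_p(n^{-1/4})/\rho_n$, which is $o_p(1)$ by Lemma 2. Also $|\avg{\lambda}_i-\lambda_i|\le\Delta_n$ and $|\avg{\mu}_i|\le M$. Since $\hat\lambda_i=\avg{\lambda}_i+\avg{\varepsilon}_i-\avg{x}_i(\hat\beta-\beta)$,
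\[
\max_i|\hat\lambda_i-\lambda_i|\le\Delta_n+o_p(1)+(M+o_p(1))|\hat\beta-\beta|\to_p0.\qquad\square
\]

\end{document}
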